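# How Many Likelihood Summaries Can Be Combined? Sharp Limits and a Corrected Confidence Density for Heterogeneous Studies

Claude

*Autonomous unpublished manuscript*

## Abstract

For a fixed number of studies, multiplying normal confidence densities is as efficient as pooling the individual data. We determine what remains of this property when the number of studies is large. Each of $K$ independent studies has $n$ i.i.d. observations and reports its maximum likelihood estimate and observed information. The parameter of study $k$ has bounded dimension $p_k$ and is a known smooth function of a common parameter of fixed dimension. The study models are regular and correctly specified, but otherwise unknown to the analyst. We let $n,K\to\infty$, with $K$ at most polynomial in $n$, and judge estimators by their worst-case mean squared error over these models. The efficiency of the pooled data is then attainable if and only if $K=o(n)$, and their rate of convergence is attainable if and only if $K=O(n^3)$. Between these thresholds, study $k$ retains exactly the fraction $2/(p_k+4)$ of its Fisher information. This bound is attained by adding one universal quartic term to each log confidence density. If each study also has a free parameter of its own, the pooled rate can be lost as soon as $K/n\to\infty$.

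**Keywords:** confidence density, heterogeneous summary statistics, meta-analysis, one-shot inference, minimax efficiency

## 1. Introduction

Evidence on a scientific question is often spread over many studies or machines that cannot release individual records. What they release is an estimate and its estimated covariance matrix. A central result of meta-analysis says that this is enough. Lin and Zeng (2010) showed that inverse-variance weighting matches the individual participant data (IPD) estimator. Liu et al. (2015) extended this, by multiplying confidence densities, to studies that estimate different functions of the target. Yu et al. (2026) added an internal study with individual data and developed a distributed algorithm for it.

The usual argument stops working when the number of studies $K$ reaches the study size $n$. Each estimate has a bias of order $1/n$ that averaging does not remove, while the pooled standard error is $N^{-1/2}$, where $N=Kn$. Yu et al. (2026, Section 6) give the resulting restriction $K=o(\sqrt N)$ as a reason to prefer iteration to one-shot combination. Guerre and Wang (2026) give recent growth conditions for estimated weights.

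Two kinds of remedy have been studied. The first asks the sites to remove the bias. Zhang et al. (2013) use subsampling to obtain mean squared error $O(N^{-1}+n^{-3})$. Gu and Chen (2022) allow $K=o(n^2)$ heterogeneous sites, and the analytical panel correction of Hahn and Newey (2004) allows $K=o(n^3)$ groups. The second remedy uses further rounds of communication (Jordan et al., 2019; Fan et al., 2021; Yu et al., 2026). Both need new computations on individual data, so neither applies to studies that have already been reported. They leave open whether the restriction belongs to the usual estimator or to the summaries themselves.

This article answers that question through two contributions.

First, we show that the standard summaries support root-$N$ estimation with as many as $N^{3/4}$ studies. Let $Q_k$ be the Wald quadratic form of study $k$, whose parameter has dimension $p_k$. It suffices to replace the log confidence density $-Q_k/2$ by

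$$-\frac{Q_k}{2}+\frac{Q_k^2}{4(p_k+4)}. \tag{1}$$

The same correction works for every regular model and every smooth link.

Second, we prove that no estimator based on these summaries improves on this range or, for $n\ll K\ll n^3$, on this variance, in the worst case over regular models. For $K\to\infty$ at most polynomially in $n$, the picture is as follows.

| Number of studies | Usable fraction of the information of study $k$ |
|---|---|
| $K\ll n$ | $1$ |
| $n\ll K\ll n^3$ | $2/(p_k+4)$ |
| $K\gg n^3$ | $0$ (the root-$N$ rate is unattainable) |

The first row is the known result. The other two are new, to our knowledge. We also show that one study-specific parameter per study can remove the middle row entirely.

Section 2 presents the setting and the corrected estimator. Section 3 gives the lower bounds, and Section 4 concludes. All proofs are in Appendix A.

## 2. Integrated analysis of many heterogeneous summary results

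### 2.1 Setting and notation

Study $k$ observes $n$ i.i.d. variables with density $h_k(v,\gamma_k)$, where $\gamma_k\in\Gamma_k\subset\mathbb R^{p_k}$. The studies are independent. Each reports a maximum likelihood estimate $\hat\gamma_k$ over $\Gamma_k$ and its observed information per observation,

$$\hat I_k=-\frac1n\sum_{i=1}^n\nabla^2\log h_k(v_{ki},\hat\gamma_k).$$

The usual covariance estimate is $\hat\Sigma_k=(n\hat I_k)^{-1}$.

The true parameters are $\gamma_k^*=\xi_k(\theta^*)$, for known links $\xi_k$ with Jacobians $J_k$. The target $\theta^*$ lies in a fixed closed ball $\Theta_0$ in the interior of a fixed compact convex set $\Theta\subset\mathbb R^p$. We write $I_k$ for the Fisher information of one observation at $\gamma_k^*$, and $\mathrm{Id}$ for an identity matrix. Fix constants $B,M\ge1$.

**Condition A (Links).** Each $\Gamma_k$ is compact and convex, with dimension and diameter at most $B$. It contains the ball of radius $1/B$ about every point of $\xi_k(\Theta)$. The first two derivatives of $\xi_k$ are continuous and bounded by $B$, and

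$$\frac1K\sum_{k=1}^K|\xi_k(\theta)-\xi_k(\theta')|^2\ge\frac{|\theta-\theta'|^2}{B},\qquad \theta,\theta'\in\Theta .$$

**Condition B (Regular models).** The density $h_k$ has support free of $\gamma$, and $\log h_k$ is five times continuously differentiable in $\gamma$. With expectations taken at $\gamma_k^*$:

- **(a)** The envelope $W=\max_{1\le j\le5}\sup_{\gamma\in\Gamma_k}|\nabla^j\log h_k(v,\gamma)|$ satisfies $(\mathbb EW^r)^{1/r}\le Mr$ for all $r\ge1$.
- **(b)** $\mathbb E\log\{h_k(v,\gamma_k^*)/h_k(v,\gamma)\}\ge|\gamma-\gamma_k^*|^2/M$ on $\Gamma_k$.
- **(c)** $\mathbb E\{\nabla^jh_k(v,\gamma_k^*)/h_k(v,\gamma_k^*)\}=0$ for $j=1,2,3$.

Condition A allows indirect evidence, since no single study has to identify $\theta$. Condition B(c) states the first three Bartlett identities. The models may vary with $k$ and $n$. Constants $c,C>0$ do not depend on $n$, $K$ or the particular models, and all limits are taken as $n\to\infty$.

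Put $\lambda_k=2/(p_k+4)$ and, with Jacobians evaluated at $\theta^*$,

$$F=\frac1K\sum_{k=1}^K J_k^TI_kJ_k,\qquad H=\frac1K\sum_{k=1}^K\lambda_kJ_k^TI_kJ_k .$$

The eigenvalues of both matrices are bounded away from zero and infinity. The IPD benchmark is $F^{-1}/N$, the inverse Fisher information of the pooled data.

**Remark 1.** A *summary estimator* is any function of $\{(\hat\gamma_k,\hat I_k)\}_{k\le K}$, the links and $n$. Like the confidence density estimator, it does not know the $h_k$. This is the situation even when a regression model is known, because $h_k$ includes the unreported covariate design.

### 2.2 Methodology

Let $r_k(\theta)=\hat\gamma_k-\xi_k(\theta)$ and $Q_k(\theta)=n\,r_k(\theta)^T\hat I_kr_k(\theta)$. The gradient of the sum of the terms (1) is $Ng(\theta)$, where

$$g(\theta)=\frac1K\sum_{k=1}^K\Big\{1-\frac{Q_k(\theta)}{p_k+4}\Big\}J_k(\theta)^T\hat I_k\,r_k(\theta).$$

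The function (1) increases for large $Q_k$, so we use it locally. Start from a minimizer $\theta^{(0)}$ of $\sum_k|r_k(\theta)|^2$ over $\Theta$, and take two scoring steps:

$$\theta^{(s+1)}=\Pi_\Theta\big[\theta^{(s)}+\hat H(\theta^{(s)})^{-1}g(\theta^{(s)})\big],\qquad \hat H(\theta)=\frac1K\sum_{k=1}^K\lambda_kJ_k(\theta)^T\hat I_kJ_k(\theta).$$

Here $\Pi_\Theta$ is projection onto $\Theta$, and a step is skipped if $\hat H$ is singular. The *corrected estimator* is $\hat\theta=\theta^{(2)}$.

**Theorem 2.** *Under Conditions A and B, the following hold uniformly in $\theta^*$, the links and the models.*

**(a)** *For every $K$, $\ \mathbb E|\hat\theta-\theta^*|^2\le C(N^{-1}+n^{-4})$.*

**(b)** *If $K\to\infty$ and $K=o(n^3)$, then*

$$N\,\mathbb E(\hat\theta-\theta^*)(\hat\theta-\theta^*)^T=H^{-1}+o(1),\qquad \{N\hat H(\hat\theta)\}^{1/2}(\hat\theta-\theta^*)\rightsquigarrow \mathcal N(0,\mathrm{Id}).$$

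**(c)** *If $K\to\infty$ and $K=o(n)$, the uncorrected estimator satisfies (b) with $F$ in place of $H$. This estimator replaces $\lambda_k$, and the factor in braces in $g$, by one.*

Part (c) is the known efficiency property and is included for comparison. Part (b) gives valid Wald regions for $K=o(N^{3/4})$ from the usual reports alone.

The correction works because, to first order, a model can bias an estimating function in only two ways. One is through the cubic term of the log-likelihood. The other is through the dependence between $\hat\gamma_k$ and $\hat I_k$. The gradient of (1) is orthogonal to every homogeneous cubic, which removes the first source of bias. Its Gaussian covariance with the estimation error does not depend on the information matrix, which removes the second. This decomposition is suggested by the $p^*$ formula of Barndorff-Nielsen (1983). We prove it directly in Lemma 6, without a density expansion, so discrete outcomes are covered.

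As an exact check, take exponential observations with mean $\gamma^*=1$, so that $\hat\gamma=\bar v$ and $\hat I=\bar v^{-2}$. For $n>4$, the ordinary and corrected estimating functions have respective means

$$-\frac{2n}{(n-1)(n-2)}\qquad\text{and}\qquad\frac{n(94n-120)}{5(n-1)(n-2)(n-3)(n-4)} .$$

These are of orders $n^{-1}$ and $n^{-2}$.

## 3. Limits of statistical inference from heterogeneous summary results

Throughout this section, $K\le n^L$ for an arbitrary fixed $L$, and $M$ is at least a constant depending only on $B$.

### 3.1 General case

Fix any links satisfying Condition A, and a unit vector $u\in\mathbb R^p$. We first show that the variance in Theorem 2(b) is optimal when $K\gg n$.

**Theorem 3.** *Fix $\theta_0$ in the interior of $\Theta_0$ and symmetric matrices $I_k$ with eigenvalues in $[1/B,B]$. Evaluate $F$ and $H$ at $\theta_0$, and put $D=F-H$. Every summary estimator $T$ satisfies*

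$$\sup N\,\mathbb E\{u^T(T-\theta^*)\}^2\ \ge\ u^T\Big[F-D\Big(D+\frac{Cn}{K}\mathrm{Id}\Big)^{-1}D\Big]^{-1}u-o(1). \tag{2}$$

*The supremum is over $|\theta^*-\theta_0|\le n^{-1/4}$ and over models satisfying Condition B with Fisher information matrices $I_k$. In particular:*

**(a)** *If $K/n$ is bounded away from zero, the right side exceeds $u^TF^{-1}u$ by a positive constant for large $n$.*

**(b)** *If $K/n\to\infty$, the right side equals $u^TH^{-1}u-o(1)$.*

Theorems 2 and 3 show that IPD efficiency is attainable if and only if $K=o(n)$. For $n\ll K\ll n^3$, the corrected estimator is locally asymptotically minimax for all linear functionals simultaneously. If every study has $d$ parameters, summarizing multiplies the minimax variance by exactly $(d+4)/2$.

One might hope to pass $n^3$ by adding higher powers of $Q_k$, at a further cost in variance. The next theorem excludes this, and every other construction.

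**Theorem 4.** *For large $n$, every summary estimator $T$ satisfies*

$$\sup\mathbb E\{u^T(T-\theta^*)\}^2\ \ge\ c\,n^{-4}\min\{1,(n^5/K)^{1/3}\},$$

*where the supremum is over $\theta^*\in\Theta_0$ and models satisfying Condition B. Consequently, the minimax mean squared error is $O(1/N)$ if and only if $K=O(n^3)$. For $K\le n^5$ it is of exact order $N^{-1}+n^{-4}$.*

The proof uses only normal observations whose mean and precision are polynomials in the parameter. We construct two populations of such studies whose true parameters differ by order $n^{-2}$, but whose summaries have almost the same distribution.

### 3.2 A special example: study-specific parameters

Condition A requires all reported parameters to be functions of a target of fixed dimension. This excludes population heterogeneity in the sense of Yu et al. (2026, Case 1), where each study has its own parameter. The exclusion is necessary, even in the simplest example.

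**Theorem 5.** *Let $\gamma_k^*=(\theta^*,\alpha_k)\in[-1,1]^2$, with unrelated $\alpha_1,\dots,\alpha_K$, and let $\Gamma_k=[-2,2]^2$. Each study reports both estimates and its full observed information. For large $n$,*

$$\frac{c}{K+n^2}\ \le\ \inf_T\sup\mathbb E(T-\theta^*)^2\ \le\ C\Big(\frac1N+\frac1{n^2}\Big),$$

*where the infimum is over summary estimators, and the supremum is over the parameters and models satisfying Condition B. Thus mean squared error $O(1/N)$ is attainable if and only if $K=O(n)$.*

That incidental parameters bias maximum likelihood is classical (Neyman and Scott, 1948). Theorem 5 says that no use of the standard summaries restores the pooled rate. The correction (1) needs the whole residual vector, and the residual in $\alpha_k$ cannot be observed.

## 4. Discussion and conclusions

The square-root restriction on the number of studies is the true limit for full efficiency from estimates and observed information matrices. It is not the limit for root-$N$ estimation. When all parameters are linked to a common target, that limit is $N^{3/4}$. The cost of working between the two limits depends only on the dimensions of the reports.

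The results have a definite scope. The lower bounds are worst-case statements, and an analyst who knows more about the models may do better. The correction relies on correctly specified likelihoods and on the observed information, so the theory does not cover working or sandwich covariance matrices. We have not determined the exact constants when $K\asymp n$ or $K\asymp n^3$, or the exact rate for $K\gg n^5$.

## Appendix A. Proofs

For a random quantity, $X=O(a)$ means that $(\mathbb E|X|^r)^{1/r}\le C_ra$ for every $r\ge1$. By Hölder's inequality, such bounds can be multiplied. A number is *negligible* if it is $O(n^{-r})$ for every $r$, and an event is negligible if its probability is. We write $\phi$ for a standard normal density. For $z\sim\mathcal N(0,\mathrm{Id}_d)$ and a homogeneous polynomial $P$ of degree $m$, polar coordinates give

$$\mathbb E|z|^2P(z)=(d+m)\,\mathbb EP(z). \tag{A.1}$$

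### A.1 Proof of Theorem 2

Consider one study of dimension $d$, and drop its index. Put $U=\sqrt n(\hat\gamma-\gamma^*)$, $\lambda=2/(d+4)$ and

$$\psi(y,\Omega)=\Omega y\Big(1-\frac{y^T\Omega y}{d+4}\Big).$$

Let $\ell=\log h$, let $\mathbb P_n$ be the empirical measure, and set $Z_j=\sqrt n(\mathbb P_n-\mathbb E)\nabla^j\ell(\gamma^*)$.

**Lemma 6.** *We have $U=I^{-1}Z_1+O(n^{-1/2})$ and $\hat I=I+O(n^{-1/2})$. Both $\operatorname{Cov}\psi(U,\hat I)$ and $\mathbb E\nabla_y\psi(U,\hat I)$ equal $\lambda I+O(n^{-1/2})$, and*

$$\mathbb E\psi(U,\hat I)=O(n^{-3/2}).$$

**Proof.** Condition B(b) and the definition of $\hat\gamma$ give

$$|\hat\gamma-\gamma^*|^2/M\le|\hat\gamma-\gamma^*|\sup_\gamma|(\mathbb P_n-\mathbb E)\nabla\ell(\gamma)|.$$

The class $\{\nabla\ell(\gamma)\}$ is Lipschitz in a bounded finite-dimensional parameter. Its envelope and Lipschitz constant have bounded moments of every order. For such a class, the supremum is $O(n^{-1/2})$ (van der Vaart and Wellner, 1996, Theorems 2.7.11, 2.14.2 and 2.14.5). Hence $U=O(1)$, and the score equation holds outside a negligible event.

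The assertions are equivariant under linear changes of parameter, so assume $I=\mathrm{Id}$. Put $\delta=n^{-1/2}$, $T=\mathbb E\nabla^3\ell$ and $T_4=\mathbb E\nabla^4\ell$. Taylor's theorem gives

$$
\begin{aligned}
U&=Z_1+\delta\{Z_2U+\tfrac12T[U,U]\}+\delta^2\{\tfrac12Z_3[U,U]+\tfrac16T_4[U,U,U]\}+O(\delta^3),\\
\hat I&=\mathrm{Id}-\delta\{Z_2+T[U]\}-\delta^2\{Z_3[U]+\tfrac12T_4[U,U]\}+O(\delta^3).
\end{aligned}
$$

Let $f(y,\Omega)$ be a polynomial that is odd in $y$. Successive substitution yields

$$f(U,\hat I)=P_0+\delta P_1+\delta^2P_2+O(\delta^3),$$

where the $P_j$ are polynomials in $Z=(Z_1,Z_2,Z_3)$ with bounded coefficients. The change $(Z,\delta)\mapsto(-Z,-\delta)$ reverses the sign of the expansion of $U$ and preserves that of $\hat I$. Thus $P_0$ and $P_2$ are odd, and $P_1$ is even. Explicitly, with $f$ and its derivatives evaluated at $(Z_1,\mathrm{Id})$,

$$P_0=f,\qquad P_1=\nabla_yf\cdot\{Z_2Z_1+\tfrac12T[Z_1,Z_1]\}-\nabla_\Omega f\cdot\{Z_2+T[Z_1]\}.$$

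Subscripts on $f$ and $\ell$ now denote derivatives in $y$ and $\gamma$, and repeated indices are summed. Put $S_{rst}=\mathbb E\ell_r\ell_s\ell_t$. The cumulants of $Z$ of order $j\ge2$ are $\delta^{j-2}$ times bounded numbers. The moment–cumulant formula (McCullagh, 1987) therefore gives

$$\mathbb EP_0=\tfrac\delta6S_{rst}\mathbb E_Gf_{rst}+O(\delta^3),\qquad \mathbb EP_1=\mathbb E_GP_1+O(\delta^2),\qquad \mathbb EP_2=O(\delta).$$

Here $\mathbb E_G$ replaces $Z$ by a centered Gaussian vector with the same covariance. Call its first component $z$.

Put $A_{rs,t}=-\mathbb E\ell_{rs}\ell_t-T_{rst}$. In the Gaussian law, $\mathbb E_G\{(Z_2)_{rs}\mid z\}=-(A_{rs,t}+T_{rst})z_t$. The third Bartlett identity reads

$$S_{rst}=2T_{rst}+A_{rs,t}+A_{rt,s}+A_{st,r}.$$

The coefficient of $\delta$ in $\mathbb Ef(U,\hat I)$ is consequently

$$T_{rst}\,\mathbb E_G\{\tfrac13f_{rst}-\tfrac12z_sz_tf_r\}+A_{rs,t}\,\mathbb E_G\{\tfrac12f_{rst}-z_sz_tf_r+z_t\,\partial_{\Omega_{rs}}f\}.$$

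Gaussian integration by parts gives

$$\mathbb E_Gz_sz_tf_r=\mathbb E_G(f_{rst}+1_{s=t}f_r),\qquad \mathbb E_GT[z,z,z]f=\mathbb E_G(T_{rst}f_{rst}+3T_{rss}f_r).$$

Define $m_t(\Omega)=\mathbb E\,y_tf(y,\Omega)$ for $y\sim\mathcal N(0,\Omega^{-1})$. At $\Omega=\mathrm{Id}$, differentiating a Gaussian expectation with respect to the precision applies $-\frac12\partial_r\partial_s$ to the integrand. Hence

$$A_{rs,t}\,\partial_{\Omega_{rs}}m_t(\mathrm{Id})=A_{rs,t}\,\mathbb E_G\{z_t\,\partial_{\Omega_{rs}}f-\tfrac12f_{rst}-1_{s=t}f_r\}.$$

Combining these formulas, we obtain

$$\mathbb Ef(U,\hat I)=\delta\Big\{-\frac16\mathbb E_G\,T[z,z,z]f+A_{rs,t}\,\partial_{\Omega_{rs}}m_t(\mathrm{Id})\Big\}+O(\delta^3). \tag{A.2}$$

Take $f$ to be coordinate $j$ of $\psi$. The first term in braces vanishes by (A.1) with $m=4$. By (A.1) with $m=2$, we have $m_t(\Omega)=\lambda1_{t=j}$ for every $\Omega$, so the second term vanishes too. This proves the bound on the mean.

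Finally, (A.1) gives

$$\mathbb E_G\nabla_y\psi=\mathbb E_G\psi z^T=\lambda\,\mathrm{Id},\qquad \mathbb E_G\psi\psi^T=\Big(1-2\frac{d+2}{d+4}+\frac{d+2}{d+4}\Big)\mathrm{Id}=\lambda\,\mathrm{Id}.$$

The remaining assertions follow from the leading terms of the expansions. ∎

We now prove the theorem. Put $\eta=n^{-1/2}+K^{-1/2}$, and write $J_k=J_k(\theta^*)$.

*The initial estimator.* Let $e_k=\hat\gamma_k-\gamma_k^*$ and $\Delta=\theta^{(0)}-\theta^*$. Optimality and Condition A imply

$$\frac{|\Delta|^2}{B}\le2|\Delta|\,\Big|\frac1K\sum_kJ_k^Te_k\Big|+B|\Delta|^2\frac1K\sum_k|e_k|.$$

Outside a negligible event, the last term is at most half of the left side. The $e_k$ are independent and $O(n^{-1/2})$, with means $O(n^{-1})$. The Marcinkiewicz–Zygmund inequality therefore gives $\Delta=O(\eta/\sqrt n)$.

*One scoring step.* Observe that

$$g(\theta)=\frac1{K\sqrt n}\sum_kJ_k(\theta)^T\psi\{\sqrt n\,r_k(\theta),\hat I_k\}.$$

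By Lemma 6, $g(\theta^*)=g_0+O(n^{-2})$. Here $g_0$ is a centered sum of independent terms, $g_0=O(N^{-1/2})$ and $N\operatorname{Cov}g_0=H+O(n^{-1/2})$. The lemma and independence also give

$$\frac1K\sum_kJ_k^T\nabla_y\psi(U_k,\hat I_k)J_k=H+O(\eta).$$

Let $\theta\in\Theta$ be any random point with $\Delta=\theta-\theta^*=O(\eta/\sqrt n)$. The function $\psi$ is a polynomial, the links have bounded second derivatives, and $\sqrt n\Delta=O(\eta)$. Taylor expansion thus gives

$$g(\theta)=g(\theta^*)-H\Delta+O(\eta)|\Delta|,\qquad \hat H(\theta)=H+O(n^{-1/2}).$$

Outside a negligible event, $\hat H(\theta)\succeq H/2$ and the projection is inactive. As $\Theta$ is bounded, the error after one step is

$$H^{-1}g_0+O(\eta)|\Delta|+O(n^{-2}+\eta N^{-1/2}).$$

In particular, $\theta^{(1)}-\theta^*=O(N^{-1/2}+\eta^2/\sqrt n)$. Apply the step again and use $\eta^3/\sqrt n\le4(n^{-2}+K^{-1}N^{-1/2})$. This yields

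$$\hat\theta-\theta^*=H^{-1}g_0+O(n^{-2}+\eta N^{-1/2}).$$

Part (a) follows. Under the assumptions of (b), the remainder is $o(N^{-1/2})$ in $L^2$, and Lyapunov's central limit theorem applies to $g_0$.

For (c), repeat the argument with $\psi(y,\Omega)=\Omega y$ and $\lambda=1$. By (A.2), its mean is $O(n^{-1/2})$, so $n^{-1}$ replaces $n^{-2}$ in the remainder. ∎

### A.2 Proof of Theorem 3

We use the van Trees inequality (Gill and Levit, 1995). Suppose that a smooth model has information matrix $\mathcal I(\vartheta)$, and that a smooth compactly supported prior has finite information matrix $\mathcal I_\pi$. Then every estimator of $u^T\vartheta$ has Bayes mean squared error at least $u^T\{\mathbb E\mathcal I(\vartheta)+\mathcal I_\pi\}^{-1}u$.

In all the lower bounds we may truncate the estimator to a bounded set. Since $K\le n^L$, altering each summary on a negligible event then changes the risk by a negligible amount.

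**Lemma 7.** *Let $\Lambda:\mathbb R^d\to\mathbb R^m$ have homogeneous cubic coordinates. There are smooth positive densities $f_b$ on $\mathbb R^d$, for $b\in\mathbb R^m$ with $|b|\le c/\sqrt n$, with the following properties.*

**(a)** *There is a distribution over location models satisfying Condition B under which $\sqrt n(\hat\gamma-\gamma^*)$ has density $f_b$ and $\hat I=I=\mathrm{Id}$. Here $\hat\gamma$ is the unrestricted maximum likelihood estimate, which lies in the parameter set outside a negligible event.*

**(b)** *For $z\sim f_b$, we have $z=O(1)$ and*

$$\nabla_z\log f_b(z)=-z+O(|b|),\qquad\nabla_b\log f_b(z)=-\Lambda(z)+O(|b|).$$

**Proof.** We use the log-gamma family of Prentice (1974),

$$p_q(w)=c_q\exp\{-(e^{qw}-1-qw)/q^2\},\qquad|q|\le1,$$

with $p_0=\phi$. For $q\ne0$ and $w\sim p_q$, the variable $e^{qw}$ is gamma with shape $q^{-2}$ and mean one. Thus $(e^{qw}-1)/q$ has uniformly exponential tails. So does $w$, because the exponent is at most $-c\min(w^2,|w|)$. The Kullback–Leibler divergence at shift $s$ is $(e^{-qs}-1+qs)/q^2$. Condition B therefore holds for the location family on bounded parameter sets.

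The maximum likelihood estimate of location is $q^{-1}\log(n^{-1}\sum_ie^{qv_i})$. Its observed and Fisher information per observation both equal one. Since gamma shapes add, its error multiplied by $\sqrt n$ has density exactly $p_{q/\sqrt n}$.

Let $e$ be uniform on the unit sphere of $\mathbb R^d$. Cubes of linear forms span the cubic forms. Hence the linear map $\omega\mapsto\mathbb E\,\omega(e)(e^Tz)^3$ on cubic forms is injective, because an element of its kernel is orthogonal to itself. The map is therefore onto, and we can choose a vector $\omega$ of cubic forms with

$$\tfrac16\mathbb E\,\omega(e)(e^Tz)^3=\Lambda(z).$$

Given $e$, use the location model whose error has density $p_q$ along $e$, with $q=\sqrt n\,\omega(e)^Tb$, and is independently standard normal on $e^\perp$. For small $c$ we have $|q|\le1$. This proves (a), with

$$f_b(z)=\mathbb E_ef_b(z\mid e),\qquad f_b(z\mid e)=\phi(z)\frac{p_s(e^Tz)}{p_0(e^Tz)},\qquad s=\omega(e)^Tb.$$

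The normalizing constant $c_s$ is smooth and even in $s$. Taylor's theorem and the tail bounds above show that, under the joint law of $(e,z)$,

$$\nabla_z\log f_b(z\mid e)=-z+O(|b|),\qquad\nabla_b\log f_b(z\mid e)=-\tfrac16\omega(e)(e^Tz)^3+O(|b|).$$

The gradients of $\log f_b(z)$ are the conditional means of these expressions given $z$. On $\{|z|\le|b|^{-1/3}\}$, the conditional density of $e$ relative to the uniform law differs from one by at most $C|b|(1+|z|^3)$. The complement has probability $O(|b|^r)$ for every $r$. This proves (b). ∎

Apply the lemma to study $k$ in the parameter $I_k^{1/2}\gamma_k$, with

$$\Lambda(z)=\frac{|z|^2z}{p_k+4},\qquad b_k=\sqrt n\,I_k^{1/2}J_k(\theta_0)\beta,\qquad\beta\in\mathbb R^p,\quad|\beta|\le c/n.$$

Draw the models independently across studies. The summaries are then equivalent to

$$\sqrt n\,I_k^{1/2}\xi_k(\theta)+z_k,\qquad z_k\sim f_{b_k}\ \text{independently}.$$

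For standard normal $z$, (A.1) gives $\mathbb Ez\Lambda^T=\mathbb E\Lambda\Lambda^T=(1-\lambda_k)\mathrm{Id}$. The moments of $f_b$ converge to the normal moments as $b\to0$. By Lemma 7(b), the information matrix for $(\theta,\beta)$ is therefore

$$N\left\{\begin{pmatrix}F&-D\\-D&D\end{pmatrix}+o(1)\right\},$$

uniformly for $|\theta-\theta_0|\le n^{-1/4}$ and $|\beta|\le c/n$. The displayed block matrix is uniformly positive definite, because $D\succeq\frac35F$ and $F-D=H$.

Give $\theta$ and $\beta$ independent smooth spherically symmetric priors, rescaled to these two balls. Their information matrices are $O(\sqrt n)=o(N)$ and $Cn^2\mathrm{Id}$. The van Trees inequality and block inversion bound the Bayes risk from below as in (2). The worst-case risk is at least the Bayes risk. Parts (a) and (b) follow from $D\succeq\frac35F$ and $F-D=H$, respectively. ∎

### A.3 Proof of Theorem 4

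We write $d_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

**Lemma 8.** *There is an $\varepsilon_0>0$ with the following property. For large $n$ and $|\varepsilon|\le\varepsilon_0$, there is a distribution over scalar normal models on $[-B,B]$, satisfying Condition B at $\gamma^*=0$, such that the law $P_\varepsilon$ of $(\hat\gamma-9\varepsilon n^{-2},\hat I)$ obeys*

$$d_H^2(P_\varepsilon,P_{-\varepsilon})\le C\varepsilon^6n^{-5}+\text{a negligible term},$$

*uniformly in $\varepsilon$.*

**Proof.** *Step 1: the models.* Draw $x\sim\mathcal N(0,1)$, and put

$$\sigma=n^{-1/20},\qquad a=e^{\sigma x},\qquad\zeta=x/\sigma,\qquad\kappa=n^{-3/2}\sqrt a .$$

With $t=\sqrt{na}\,\gamma$, define

$$\mu(t)=\kappa\{t^4-(10-2\zeta)t^2\},\qquad\nu(t)=\kappa\{(22-8\zeta)t-6t^3\}.$$

Each observation is normal with mean $\{t+\varepsilon\mu(t)\}/\sqrt n$ and precision $1+\varepsilon\nu(t)$. In terms of $\gamma$, these are

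$$\sqrt a\,\big[\gamma+\varepsilon\{a^2\gamma^4-(10-2\zeta)a\gamma^2/n\}\big]\quad\text{and}\quad1+\varepsilon\{(22-8\zeta)a\gamma/n-6a^2\gamma^3\}.$$

If $|\sigma x|\le1$, all coefficients are bounded. For small $\varepsilon_0$, the precision and the slope of the mean are bounded away from zero on $[-B,B]$, so Condition B holds. On the negligible event $|\sigma x|>1$, use the model $\mathcal N(\gamma,1)$ instead.

At the true value, the observations are standard normal. Put $z=\sqrt n\,\bar v$ and $w=\sum_i(v_i-\bar v)^2-n$. Then $z$, $x$ and $w$ are independent, $z$ is standard normal, and $\mathbb Ew=-1$. Up to a constant, the log-likelihood is

$$\mathcal L(t)=-\tfrac12(1+\varepsilon\nu)(z-t-\varepsilon\mu)^2-\tfrac12\varepsilon\nu w+\tfrac n2\{\log(1+\varepsilon\nu)-\varepsilon\nu\}.$$

*Step 2: analytic dependence on $\varepsilon$.* Fix $w$ in the set $\mathcal G=\{|w|\le\sqrt n\log n\}$, whose complement is negligible. Allow complex values with

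$$|z|,|x|\le3\log n,\qquad|t-z|\le1,\qquad|\varepsilon|\le R:=n^{5/6}.$$

On this domain, $\varepsilon\mu$ and $\varepsilon\nu$ are $O(n^{-37/60}\log^4n)$. Consequently,

$$\mathcal L(t)+\tfrac12(t-z)^2=O(n^{-7/60}\log^5n).$$

By Cauchy's estimates and Rouché's theorem, $\mathcal L'$ has a unique zero $\hat t$ in $|t-z|\le1/2$. This zero is holomorphic in $(\varepsilon,z,x)$. With $j=-\mathcal L''(\hat t)$, both $\hat t-z$ and $j-1$ are $O(n^{-7/60}\log^5n)$. Hence

$$\Phi_\varepsilon(z,x):=\big(\sqrt j\,(\hat t-9\varepsilon\kappa),\ x+\sigma^{-1}\log j\big)=(z,x)+O(n^{-1/16}),$$

and $\Phi_0$ is the identity.

By Cauchy's estimates again, the derivative of $\Phi_\varepsilon$ is $\mathrm{Id}+o(1)$ on the polydisc of radius $\frac52\log n$. The contraction principle gives an inverse on the polydisc of radius $2\log n$, which is also holomorphic in $\varepsilon$. For $y\in\mathcal D=[-\log n,\log n]^2$, put

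$$\rho_\varepsilon(y,w)=\frac{\phi\{\Phi_\varepsilon^{-1}(y)\}\det\nabla\Phi_\varepsilon^{-1}(y)}{\phi(y)}.$$

This function is holomorphic in $\varepsilon$ and equals $1+o(1)$ uniformly for $|\varepsilon|\le R$. Its $m$th Taylor coefficient is thus at most $2R^{-m}$ in absolute value. For real $|\varepsilon|\le\varepsilon_0$, it follows that

$$\rho_\varepsilon-\rho_{-\varepsilon}=2\varepsilon\,\partial_\varepsilon\rho|_{\varepsilon=0}+O(|\varepsilon|^3n^{-5/2}). \tag{A.3}$$

*Step 3: cancellation of the linear term.* We have

$$\partial_\varepsilon\rho|_{\varepsilon=0}=-\frac{\operatorname{div}(\phi V)}{\phi},\qquad V=\partial_\varepsilon\Phi_\varepsilon|_{\varepsilon=0}.$$

At $\varepsilon=0$, the derivative $\partial_\varepsilon\mathcal L$ equals $(z-t)\mu(t)-\frac12\{(z-t)^2+w\}\nu(t)$. Implicit differentiation at $\varepsilon=0$ gives

$$\partial_\varepsilon\hat t=-\mu(z)-\tfrac12w\nu'(z),\qquad\partial_\varepsilon j=2\mu'(z)+\nu(z)+\tfrac12w\nu''(z).$$

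These expressions are affine in $w$. Substituting $\mathbb Ew=-1$, we find

$$\mathbb E_w\partial_\varepsilon\hat t=\kappa\{9+(1-2\zeta)(z^2+2)-z^4\},\qquad\mathbb E_w\partial_\varepsilon j=2\kappa z^3.$$

Therefore

$$\mathbb E_wV=\big(\kappa(1-2\zeta)(z^2+2),\ 2\kappa z^3/\sigma\big).$$

Since $\partial_x\kappa=\sigma\kappa/2$ and $\zeta=x/\sigma$,

$$(\partial_z-z)\mathbb E_wV_1=-\kappa(1-2\zeta)z^3,\qquad(\partial_x-x)\mathbb E_wV_2=\kappa(1-2\zeta)z^3.$$

The two terms cancel. Thus the linear term of (A.3) has mean zero over $w$, and its mean over $\mathcal G$ is negligible, uniformly on $\mathcal D$.

*Step 4: conclusion.* For real $|\varepsilon|\le\varepsilon_0$, the score of one observation at zero is $\sqrt a\,v+O(n^{-9/10})$. Lemma 6 then gives $\sqrt{na}\,\hat\gamma=z+O(n^{-1/2})$. Outside a negligible event, therefore, $\sqrt{na}\,\hat\gamma=\hat t$ and $\hat I=aj$, so that

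$$\Phi_\varepsilon(z,x)=\big(\sqrt{n\hat I}\,(\hat\gamma-9\varepsilon n^{-2}),\ \sigma^{-1}\log\hat I\big).$$

The right side is a one-to-one transformation, free of $\varepsilon$, of the pair in the lemma. Its law is within negligible total variation of the measure on $\mathcal D$ with density $\phi(y)\mathbb E_w\{\rho_\varepsilon(y,w)1_{\mathcal G}\}$. This density is at least $\phi(y)/2$. Equation (A.3), Step 3 and the triangle inequality for $d_H$ prove the lemma. ∎

Let $\theta_0$ be the center of $\Theta_0$, and put

$$\theta^\pm=\theta_0\pm\tau u,\qquad\tau=c_0n^{-2}\min\{1,(n^5/K)^{1/6}\}.$$

For coordinate $i$ of study $k$, write $\xi_{ki}(\theta^\pm)=m_{ki}\mp9\varepsilon_{ki}n^{-2}$. Condition A gives $|\varepsilon_{ki}|\le B\tau n^2/9$, which is at most $\varepsilon_0$ for small $c_0$.

Under $\theta^\pm$, let each observation of study $k$ have $p_k$ independent components. For component $i$, use the model of Lemma 8 with $\pm\varepsilon_{ki}$, with the origin of its parameter moved to $\xi_{ki}(\theta^\pm)$. Draw all these models independently.

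Outside a negligible event, the componentwise estimate lies in $\Gamma_k$ and is the reported estimate. The observed information is diagonal. The pairs $(\hat\gamma_{ki}-m_{ki},(\hat I_k)_{ii})$ are then independent, with laws $P_{\pm\varepsilon_{ki}}$.

Squared Hellinger distance is subadditive over products. For the two laws of all the summaries, it is at most $CK(\tau n^2)^6n^{-5}+o(1)$, which is below one for small $c_0$. Le Cam's two-point bound (Tsybakov, 2009, Theorem 2.2) says that every test between such laws has maximal error probability bounded away from zero. Every estimator therefore has risk at least $c\tau^2$ under one of the two mixtures. This proves the stated inequality.

Multiplied by $N$, the lower bound equals $cK/n^3$ for $K\le n^5$, and is at least $cn^2$ otherwise. Theorem 2(a) and the lower bound of order $1/N$ from Theorem 3 give the remaining claims. ∎

### A.4 Proof of Theorem 5

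By Lemma 6, each reported estimate of $\theta^*$ has variance $O(1/n)$ and bias $O(1/n)$. Their average attains the upper bound.

For the lower bound, apply Lemma 7 with $d=2$, $\Lambda(z)=z_1z_2^2$ and $b=\sqrt n\,\theta$, where $|\theta|\le c/n$. Draw the $\alpha_k$ independently from a smooth density $\pi$ supported in $[-1,1]$ with finite Fisher information. One summary is then equivalent to

$$X=(\sqrt n\,\theta+z_1,\ \alpha+z_2/\sqrt n),\qquad z\sim f_b .$$

By Lemma 7(b), its score for $\theta$ is

$$\sqrt n\,\mathbb E\{z_1-z_1z_2^2+O(n^{-1/2})\mid X\}. \tag{A.4}$$

Define

$$Y=\frac{(\partial_{z_2}-n^{-1/2}\partial_\alpha)\{z_1z_2f_b(z)\pi(\alpha)\}}{f_b(z)\pi(\alpha)}.$$

The derivative is taken along the lines on which $X$ is constant. The differentiated function has compact support on each such line, so $\mathbb E(Y\mid X)=0$. On the other hand,

$$Y=z_1+z_1z_2\,\partial_{z_2}\log f_b-n^{-1/2}z_1z_2\,\pi'(\alpha)/\pi(\alpha),$$

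which differs from $z_1-z_1z_2^2$ by at most $Cn^{-1/2}$ in $L^2$. The score (A.4) therefore has bounded second moment, and the $K$ summaries have total information at most $CK$.

A smooth prior rescaled to $|\theta|\le c/n$ has information $Cn^2$. The van Trees inequality gives the lower bound. Finally, $N/(K+n^2)\ge\frac12\min(n,K/n)$, which proves the last assertion. ∎
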